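# Learning Node Selecting Tree Transducers from a Tolerant Teacher Is Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node selecting tree transducer (NSTT) annotates the trees of a regular domain and, by convention, selects nothing elsewhere. We show that efficient learning with membership queries depends on this convention. Call a teacher *tolerant* if it is correct on the whole domain, which the learner does not know, and unconstrained elsewhere. Assuming that RSA inversion or the factoring of Blum integers is intractable, deterministic NSTTs are not learnable in polynomial time from random examples and a tolerant teacher. This holds already for word automata of width 21. Assuming one-way functions secure against circuits, deterministic word or tree automata with one output bit are learnable with a tolerant teacher if and only if they are learnable with no teacher. In contrast, all deterministic NSTTs are learnable in polynomial time if the teacher is also correct on trees spliced from two domain trees.

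**Keywords:** Web information extraction, tree automata, grammatical inference, membership queries.

## 1 Introduction

A wrapper for a Web site selects the informative nodes of its pages. Carme, Lemay and Niehren [9] represent wrappers by NSTTs and infer them from completely annotated examples. Their guarantee requires a characteristic sample, and they observe wrong generalizations when the sample is not characteristic. Random examples cannot remove this difficulty, since deterministic automata are cryptographically hard to learn from them [14].

The classical remedy is to let the learner ask questions [1, 21]. It assembles a page from pieces of other pages and asks the user to annotate it. Such a page may not conform to the structure of the site. The semantics of [9] then says that no node is selected. A user who sees an email address in an intact record will probably select it anyway. The wild-card heuristic of [9] likewise skips the parts of a page that it cannot recognize.

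We therefore ask whether it suffices for the user to be right on *all conforming pages*. This is a strong promise. It covers pages that never occur as examples, and the conforming pages are described by the same small deterministic automaton as the wrapper. We obtain three results.

1. A polynomial time learner that needs only this promise would also learn Boolean formulas and branching programs with membership queries (Theorem 1). The reduction is unconditional. Under standard cryptographic assumptions it rules out every such learner, whatever its hypothesis language (Corollary 1). The teacher in the reduction is itself the query of a polynomial size NSTT.
2. If one-way functions secure against circuits exist, the teacher can be eliminated altogether, for deterministic word or tree automata with one output bit (Theorem 2).
3. All deterministic NSTTs are learnable in polynomial time if the teacher also follows the convention on *splices*, obtained by plugging a subtree of one conforming page into another (Theorem 3).

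The teacher of Theorem 1 departs from the convention only on non-conforming splices. Correct answers on these trees thus make the difference between the hard problem and the easy one.

The lower bound faces an obstacle. A small deterministic automaton cannot prevent the learner from making new valid inputs, because two examples that reach the same state can be spliced. We instead prevent it from making *informative* valid inputs. A page carries the same bit in several blocks, and each block is guarded by its own secret test. The learner can get a damaged block past one test, but the answer is then determined by an undamaged block. It obtains anything more only by defeating all tests at once.

*Related Work.* Angluin and Kharitonov [2] prove hardness with membership queries for nondeterministic automata, two-way automata, and unions and intersections of deterministic ones. For a single deterministic automaton and a perfect teacher, learning is easy [1]. Feldman [11] shows that membership queries do not help distribution-free agnostic learning. There, the teacher is unconstrained outside the support of the examples, an arbitrary set. Bary-Weisberg, Daniely and Shalev-Shwartz [5] prove hardness when queries must stay close to examples. Our queries are unrestricted, and our teacher is bound on the entire regular domain.

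Automata remain learnable with few wrong answers [3] and, under the uniform distribution, with random errors [20]. Teachers that announce when they do not know are studied in [15, 16]. The closest model to ours is that of Blum et al. [7], in which answers are unreliable on a boundary region of probability zero. Baum and Lang [6] report the practical difficulty of querying humans on artificial inputs, and [8] develops interactive NSTT learning on actual pages.

We borrow repeated inputs from Pitt and Warmuth [18] and random linear tests from Freivalds [12]. Detecting unequal copies by nondeterminism, and disabling queries by signatures, are ideas of [2]. Answering from one of several redundant encodings is in the spirit of Naor and Yung [17]. The new ingredient is the secret domain of Section 4.

## 2 Node Selecting Tree Transducers

We recall the notions of [9]. Trees over a finite signature $\Sigma$ are terms $t ::= f(t_1,t_2) \mid a$. A *context* $C$ is a tree with one hole $\Box$, and $C[s]$ is the result of filling the hole with $s$.

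An *annotation* of $t$ is a Boolean tree $\beta$ of the same shape. It is *empty* if it selects no node. We write $t\times\beta$ for the annotated tree over $\Sigma\times\mathsf{Bool}$. A *node query* maps every tree to an annotation.

**Definition 1.** *An* NSTT *is a tree automaton $A$ over $\Sigma\times\mathsf{Bool}$ that accepts at most one annotation of each tree. Its* domain *$\mathsf{dom}(A)$ is the set of trees with an accepted annotation. The query $\mathsf{query}_A$ returns this annotation on $\mathsf{dom}(A)$, and the empty annotation elsewhere.*

Determinism always means bottom-up determinism. We identify the word $a_1\cdots a_j$ with the curried list $(\cdots(\# @ a_1)\cdots)@a_j$, so that prefixes are subtrees and suffixes are contexts. Word automata over $\{0,1\}$ then become tree automata of linear size, and determinism is preserved.

**Definition 2.** *A* classifier *is a partial deterministic automaton on unannotated trees, or on nonempty words over $\{0,1\}$, whose final states carry an output bit. Its domain is the set of inputs that it accepts. A word automaton has* width *$w$ if each state is reached by words of only one length, with at most $w$ states per length.*

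A classifier is a deterministic NSTT of linear size. It selects a distinguished node, the root of the tree or the last letter of the word, exactly when the output is 1. One additional final state without outgoing rules suffices for this selection. In the same way, we identify any Boolean function on trees or words with a node query.

## 3 Learning with a Teacher

A *teacher* is a node query $T$. A *membership query* submits a tree $t$ and receives the complete annotation $T(t)$. The teacher is *correct* on $t$ if $T(t)=\mathsf{query}_A(t)$. Let

$$\mathsf{splice}(A)=\{C[s] \mid C[s']\in\mathsf{dom}(A)\text{ and }C'[s]\in\mathsf{dom}(A)\text{ for some }s',C'\}.$$

This set contains $\mathsf{dom}(A)$.

**Definition 3.** *A teacher for $A$ is* tolerant *if it is correct on $\mathsf{dom}(A)$, and* attentive *if it is correct on $\mathsf{splice}(A)$.*

We use distribution-free PAC learning in its prediction form [2]. A learner receives the signature, a bound $n$ on the sizes of the signature and the target, a bound $\ell$ on the size of examples, and $\varepsilon>0$. It may draw independent examples $t\times\mathsf{query}_A(t)$, with $t$ from an unknown distribution $D$, and ask membership queries. It outputs a polynomial time program $h$, possibly randomized, that has no access to the teacher.

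**Definition 4.** *A class of NSTTs is* learnable with tolerant teachers *if some learner, running in time polynomial in $n$, $\ell$ and $1/\varepsilon$, achieves*
$$\Pr[h(t)\neq\mathsf{query}_A(t)]\le\varepsilon$$
*for every $A$ of size at most $n$ in the class, every $D$ on trees of $\mathsf{dom}(A)$ of size at most $\ell$, and every tolerant teacher. The probability is over the run of the learner, a fresh $t\sim D$, and the coins of $h$.*

The learner need not recognize the domain. Learnability *with attentive teachers* and *from examples alone* are defined likewise. A class of total Boolean functions is *learnable with membership queries* if the same holds with a teacher that is always correct. We clock learners and hypotheses, so that their time bounds hold whatever answers they receive.

## 4 Hiding a Function in a Domain

### 4.1 Blocks and Pages

**Definition 5.** *A* block system *consists of a finite set $U$ of* blocks, *a* value *map $M:U\to\{0,1\}$, and a* syndrome *map $\mathsf{syn}:U\to\mathbb F_2^{\,d}$. A block is* intact *if its syndrome is zero, and* damaged *otherwise.*

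The function to be learned is the restriction of $M$ to intact blocks. Values on damaged blocks may expose how $M$ is computed, so these are what we hide.

Fix $\lambda\ge1$. A *page* is a pair $(\bar u,c)$ of a tuple $\bar u=(u_1,\dots,u_\lambda)\in U^\lambda$ and a flag $c\in\{0,1\}$. A *key* is a tuple $r=(r_1,\dots,r_\lambda)$ of vectors in $\mathbb F_2^{\,d}$. For $b\in\{0,1\}$ let

$$K_r^b=\{\bar u \mid \langle r_i,\mathsf{syn}(u_i)\rangle=0\text{ and }M(u_i)=b\text{ for all }i\}.$$

The target is the partial function $F_r$ given by

$$F_r(\bar u,0)=b\quad\text{for }\bar u\in K_r^b,\qquad F_r(\bar u,1)=0\quad\text{for all }\bar u.$$

The flag serves only to make every page a splice.

The teacher ignores damaged blocks as far as it is allowed to. Let

$$J=\{\bar u \mid M(u_i)=1\text{ for every intact block }u_i\}.$$

We define a teacher $T_r$ and an approximation $I$ of it by

$$T_r(\bar u,c)=1\iff c=0\text{ and }\bar u\in J\setminus K_r^0,$$
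$$I(\bar u,c)=1\iff c=0\text{ and }\bar u\in J.$$

Both are 0 on inputs that are not pages. The function $I$ does not depend on the key, and it uses $M$ only on intact blocks.

**Lemma 1.** *For every key $r$, the function $T_r$ extends $F_r$. For every fixed input $v$ and a uniformly random key, $\Pr_r[T_r(v)\neq I(v)]\le2^{-\lambda}$.*

*Proof.* We have $K_r^1\subseteq J\setminus K_r^0$, so $T_r$ is 1 wherever $F_r$ is 1. By definition, $T_r$ is 0 wherever $F_r$ is 0.

If $T_r(v)\ne I(v)$, then $v=(\bar u,0)$ with $\bar u\in J\cap K_r^0$. Membership in $K_r^0$ says that all blocks have value 0. Membership in $J$ then forces all blocks to be damaged. Each $\mathsf{syn}(u_i)$ is thus a fixed nonzero vector, which is orthogonal to $r_i$ with probability $1/2$. These $\lambda$ events are independent, and $\bar u\in K_r^0$ requires all of them. ∎

### 4.2 Simulating the Teacher

Consider a family of block systems with a size parameter $s$, together with a way of writing pages as trees. We call the family *realized by classifiers* if the following conditions hold.

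- Writing, recognizing and decoding pages, and computing syndromes, take time polynomial in $s$ and $\lambda$ and require no knowledge of $M$.
- Each $F_r$ is computed, with exactly its domain, by a classifier $A_r$ of size polynomial in $s$ and $\lambda$.

**Proposition 1.** *Let a family of block systems be realized by classifiers. Suppose that a learner meets Definition 4 for all targets $A_r$ with the teachers $T_r$. Then $M$ can be learned to error $\varepsilon$ under every distribution on intact blocks, in time polynomial in $s$ and $1/\varepsilon$, with membership queries on intact blocks only.*

*Proof.* Let the polynomial $p(s,\lambda,1/\varepsilon)$ bound the running time of the given learner when it is asked for error $\varepsilon/2$. Choose the least $\lambda$ such that
$$p(s,\lambda,1/\varepsilon)\,2^{-\lambda}\le\varepsilon/2.$$
Then $\lambda=O(\log(2s/\varepsilon))$.

We run the learner as follows. An example $u$ with label $M(u)$ becomes the page $((u,\dots,u),0)$ with the same label. Since $u$ is intact, this is a correctly labeled member of $\mathsf{dom}(A_r)$ for *every* key $r$. A membership query $v$ is answered by $I(v)$, which takes at most $\lambda$ queries to $M$ on intact blocks. From the resulting hypothesis $h$ we return $u\mapsto h((u,\dots,u),0)$.

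The simulation uses no key. For the analysis, draw $r$ uniformly and independently. Compare the simulation with the real run against $T_r$ that has the same coins and examples.

Once coins and examples are fixed, the simulation asks a fixed list of at most $p$ queries. By Lemma 1, $T_r$ and $I$ agree on this list except with probability $\varepsilon/2$ over $r$. When they agree, induction on the queries shows that the two runs coincide. The real run errs with probability at most $\varepsilon/2$ for each key. Hence the simulation errs with probability at most $\varepsilon$. ∎

### 4.3 Example

Let $U=\{0,1\}^4$ and $\mathsf{syn}(u)=(u[1]+u[3],\,u[2]+u[4])$, so that the intact blocks are the words $xx$. Let $M(u)=u[2]\wedge u[3]$, $\lambda=2$, and $r_2=(0,1)$. A learner keeps $u_1=1111$ and the flag 0, and experiments with damaged second blocks.

| $u_2$ | secret test | $M(u_2)$ | in the domain | $\mathsf{query}_{A_r}$ | $T_r$ |
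|---|---|---|---|---|---|
| 0111 | passed | 1 | yes | 1 | 1 |
| 0110 | failed | 1 | no | 0 | 1 |
| 0010 | passed | 0 | no | 0 | 1 |

The answers of $\mathsf{query}_{A_r}$ reveal information about the key and about $M$ on damaged blocks. The answers of $T_r$ only repeat the value of the first block.

## 5 Tolerant Teachers

### 5.1 Hardness on Words

A *$k$-pass program of width $w$* on $m$ variables is a deterministic word automaton of width $w$ that gives a value $M(u)$ to every $u\in\{0,1\}^{mk}$. It computes the function $x\mapsto M(x^k)$, and its size parameter is $mkw$.

A branching program with $s$ nodes is an $s$-pass program of width $s$, since every pass advances it by at least one node until it halts [18]. By Barrington's theorem [4], every Boolean formula has an equivalent width 5 branching program of polynomial length in which each layer reads one variable. Executing one layer per pass gives a program of width 5 with polynomially many passes.

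**Theorem 1.** *If word classifiers are learnable with tolerant teachers, then multi-pass programs, and hence branching programs and Boolean formulas, are learnable with membership queries.*

*For programs of width $w$, the learner need only succeed for classifiers $A$ of width $4w+1$ and teachers $T$ with both of the following properties:*

*(a) $T=\mathsf{query}_B$ for an NSTT $B$ with $L(A)\subseteq L(B)$, whose size is bounded by a fixed polynomial in the size bound for $A$;*

*(b) $T$ is correct on every tree outside $\mathsf{splice}(A)\setminus\mathsf{dom}(A)$.*

*Proof.* Let $M$ be a $k$-pass program of width $w$ on $m$ variables, and let $N=mk$. Take
$$U=\{0,1\}^N,\qquad \mathsf{syn}(u)=(u[j]+u[j+m])_{1\le j\le N-m}.$$
The intact blocks are exactly the words $x^k$. Write a page as the word $u_1\cdots u_\lambda c$.

For each $i$, the bit $\langle r_i,\mathsf{syn}(u)\rangle$ is the parity of $u$ on a fixed set of positions. The classifier $A_r$ stores its position in the page and three further items:

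- the state of $M$ on the current block;
- the parity accumulated on the current block;
- the value of the first block, once it is known.

At the end of a block it tests that the parity is zero and that the value agrees with that of the first block. If a test fails, it moves to a track of failure states, one per position. It accepts the flag 1 from every state, with output 0. It accepts the flag 0 only outside the failure track, and then outputs the stored value. Thus $A_r$ computes $F_r$ with width $4w+1$ and size $O(\lambda Nw)$.

Proposition 1 now gives a learner with membership queries for $x\mapsto M(x^k)$. It remains to verify (a) and (b) for $T_r$.

For (a), a nondeterministic automaton with $O(Nm)$ states recognizes the set $U_{\mathrm{dam}}$ of damaged blocks. It guesses $j$, remembers $u[j]$, and checks that $u[j+m]$ differs. As a set of words,
$$J=(U_{\mathrm{dam}}\cup M^{-1}(1))^\lambda,$$
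so $J$ has a nondeterministic automaton of polynomial size. The state of $A_r$ after $\lambda N$ letters determines membership in $K_r^0$. A product construction therefore recognizes $(J\setminus K_r^0)\,0$ in polynomial size.

Let $B$ accept $L(A_r)$, and also these words with only their last letter selected. Since $T_r$ extends $F_r$, no word receives two annotations. So $B$ is an NSTT and $\mathsf{query}_B=T_r$.

For (b), $T_r$ and $\mathsf{query}_{A_r}$ can differ only on pages $\bar u0$ outside the domain. Such a page combines a prefix of the domain word $\bar u1$ with the last letter of the domain word $0^{\lambda N}0$. It is therefore a splice. ∎

Angluin and Kharitonov [2] prove that Boolean formulas are not learnable with membership queries if any one of the following problems is intractable: inverting RSA, factoring Blum integers, or testing quadratic residuosity modulo a composite.

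**Corollary 1.** *Under any one of these three assumptions, deterministic NSTTs are not learnable with tolerant teachers. This holds even for word classifiers of width 21 and teachers satisfying (a) and (b).*

*Proof.* Apply Theorem 1 with $w=5$. ∎

Exact learning on the domain with equivalence queries is excluded too, since these queries can be simulated by random examples [1].

Property (a) also has a consequence for perfect teachers. As noted in [9], the convention does not distinguish a tree outside the domain from a tree whose accepted annotation is empty. This ambiguity makes learning hard even when no example lies outside the domain.

**Corollary 2.** *Under any one of the same assumptions, no polynomial time learner predicts arbitrary NSTTs $B$ under all distributions on $\mathsf{dom}(B)$, even with the teacher $\mathsf{query}_B$.*

*Proof.* For $A$ and $B$ as in (a), an example for $A$ is also an example for $B$ in $\mathsf{dom}(B)$. Such a learner, given the size bound for $B$, would contradict Corollary 1. ∎

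### 5.2 Eliminating the Teacher

We next show that a tolerant teacher is worth no more than no teacher, on trees as well as on words.

We use the following fact [13, 19]. If one-way functions secure against polynomial size circuits exist, then there is a stateless signature scheme secure against such circuits. Given the public key and signatures of messages of its choice, no polynomial size circuit family signs a new message with more than negligible probability in the security parameter.

**Theorem 2.** *Assume that one-way functions secure against polynomial size circuits exist. Then word classifiers are learnable with tolerant teachers if and only if they are learnable from examples alone. The same equivalence holds for tree classifiers, with the signature as part of the input.*

*Proof.* A learner from examples can ignore its teacher. For the converse, assume learnability with tolerant teachers. We are given examples of a classifier $A$ of size at most $n$, drawn from a distribution $D$ on inputs of size at most $\ell$.

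*Signed examples.* Give each symbol a nonzero binary code of fixed length. Let $\mathsf{code}(t)$ list the codes of the symbols of $t$, padded with zeros to $\ell$ entries. The order is left to right for words and postorder for trees. This encoding is injective and can be decoded efficiently.

Generate a signature key pair with a security parameter $\kappa\ge\max(n,\ell,1/\varepsilon)$. Call $z=(x,\sigma,\tau)$ *certified* if $\tau$ lists the gate values of the verification circuit on message $x$ and signature $\sigma$, and this circuit accepts. The gates can be checked one at a time, so a multi-pass program $V$ of polynomial size recognizes the certified strings. Let $k$ be its number of passes. Define

$$g(z)=1\iff z\text{ is certified and }x=\mathsf{code}(t)\text{ for some }t\text{ on which }A\text{ outputs }1.$$

Signing turns examples of $A$ under $D$ into independent examples of $g$. For each fixed key pair, they follow a fixed distribution $D'$. We first learn $g$ under $D'$ with membership queries.

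*The case of words.* A branching program can run $V$ and then run $A$ while decoding $x$. So $g$ has a branching program of polynomial size, and Theorem 1 applies.

*The case of trees.* Let a block be a pair $(t,u)$, where $|t|\le\ell$ and $u$ is a bit string of length $k|z|$. Its value is 1 if $A$ outputs 1 on $t$ and the automaton of $V$ gives $u$ the value 1. Its syndrome has two parts:

- the differences $u[j]+u[j+|z|]$;
- the sum of $\mathsf{code}(t)$ and the prefix of $u$ of the same length.

The intact blocks are the pairs $(t,z^k)$ in which the message of $z$ is $\mathsf{code}(t)$. The value of such a block is $g(z)$.

To write the $i$-th block of a page, tag each node of $t$ with $i$ and with its postorder number. Then append the bits of $u$ as leaves, using a fresh binary symbol. Join the blocks in a left comb with another fresh symbol, and append the flag. The resulting signature has polynomial size.

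A deterministic bottom-up automaton computes $F_r$ on these trees as follows.

- Inside $t$, it stores $i$, the interval of postorder numbers read, a parity bit, and the state of $A$ or a sink. It checks that the tags are consistent. The contribution of a node to $\langle r_i,\mathsf{syn}(t,u)\rangle$ depends only on its tagged symbol.
- At the first bit of $u$, it checks that the interval starts at 1. Along $u$, it stores $i$, the position, the parity, the state of $V$, and whether $A$ has output 1.
- Along the comb, it checks the block numbers and stores their common value or a failure mark. It treats the flag as in Theorem 1.

This automaton has polynomially many states and hence polynomial size. Proposition 1 applies, and its queries on intact blocks are queries to $g$.

*Removing the queries.* In either case, run the learner for $g$ with error $\varepsilon/2$. Answer a query $z$ with 0 if it is not certified. If it is certified and its message occurred in an earlier example, answer with the label of that example. Otherwise abort. At the end, predict on $t$ by signing $\mathsf{code}(t)$ and applying the learned hypothesis to the resulting certified string.

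All answers before an abort are correct, and an abort exhibits a signature of a new message. Its probability is negligible in $\kappa$, uniformly over $A$ and $D$. Otherwise, for infinitely many $\kappa$, we could fix a most favorable sequence of labeled inputs and obtain a forging circuit of size polynomial in $\kappa$.

In particular, there is a constant $\kappa_0$ beyond which the probability of aborting is at most $1/(2\kappa)\le\varepsilon/2$. With $\kappa=\max(n,\ell,\lceil1/\varepsilon\rceil,\kappa_0)$, the procedure runs in polynomial time, uses examples alone, and has error at most $\varepsilon$. ∎

## 6 Attentive Teachers

We now show that correct answers on splices restore learnability. The algorithm is a variant of those of Angluin [1], Sakakibara [21], and Drewes and Högberg [10]. Its tests are ordered so that every query is a single splice.

An *equivalence query* submits a hypothesis. The answer either confirms it on $\mathsf{dom}(A)$, or gives a completely annotated tree of $\mathsf{dom}(A)$ on which it is wrong.

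**Theorem 3.** *With an attentive teacher, a deterministic NSTT of size $n$ can be learned exactly on its domain with $O(n^2)$ equivalence queries. The time is polynomial in $n$ and the size $\ell$ of the largest counterexample. Consequently, deterministic NSTTs are learnable with attentive teachers.*

*Proof.* Let $L$ consist of the members of $L(A)$ with a nonempty annotation. Adding one bit to the states of $A$ gives a deterministic automaton $A^+$ for $L$, with at most $2n$ states and $4n$ rules.

Call an annotated tree or context *live* if it occurs in a member of $L$. If $C$ and $s$ are live, the tree underlying $C[s]$ is a splice. One membership query then decides whether $C[s]\in L$: its annotation must be nonempty and equal to the answer. We use no other tests.

*Data.* The learner keeps a set $S$ of live trees and a set $E$ of live contexts. Initially $S=\emptyset$ and $E=\{\Box\}$. The first hypothesis selects nothing, so any counterexample to it shows that $\Box$ is live. For a live tree $y$, let
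$$\mathsf{row}(y)=\{C\in E\mid C[y]\in L\}.$$
The members of $S$ always have distinct, nonempty rows.

The learner also keeps a set $R$ of rules $y\to s$. Here $y$ is a live constant or a live tree $f(s_1,s_2)$ with $s_1,s_2\in S$, and $s\in S$ has the same row as $y$. Whenever $S$ grows, $R$ is emptied. The set $E$ changes only when $S$ grows.

Let $H$ be the deterministic automaton with states $S$, rules $R$ and final states $S\cap L$. On input $t$, the hypothesis returns a nonempty annotation accepted by $H$ if there is one, and the empty annotation otherwise. It finds this annotation by bottom-up dynamic programming.

*Counterexamples.* If the hypothesis returns a wrong nonempty annotation, we obtain an annotated tree $z\in L(H)\setminus L$. If it wrongly returns the empty one, we obtain $z\in L\setminus L(H)$.

Call a subtree $y$ of $z$ *confirmed* if it is live and $H$ evaluates it to a state with the same row. The tree $z$ cannot be confirmed, since $\Box\in E$. We process its subtrees bottom-up, and for each one we either confirm it or make an update and stop.

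Let $y=f(y_1,y_2)$, where the children are confirmed with states $s_1,s_2$. Put
$$y^0=f(s_1,s_2),\qquad y^1=f(y_1,s_2),\qquad y^2=y.$$
For a constant, all three trees are $y$.

We know a context $C_0$ that completes one end of this sequence to a member of $L$. If $z\in L$, the context of $y$ in $z$ completes $y^2$. If $z\in L(H)$, then $R$ has a rule for $y^0$, and any member of its nonempty row completes $y^0$.

Starting at that end, test the trees $C_0[y^j]$ in order, and stop at the first failure. Each test replaces one subtree of a known member of $L$ by a live tree, so it is permitted. If all tests succeed, the three trees are live and we compute their rows. There are three cases.

1. Some $C\in E\cup\{C_0\}$ has been found to distinguish consecutive trees $y^j$. Then $C[f(\Box,s_2)]$ distinguishes $y_1$ from $s_1$, or $C[f(y_1,\Box)]$ distinguishes $y_2$ from $s_2$. This context is live. Add it to $E$, and add the corresponding $y_i$ to $S$. Rows remain distinct and nonempty, because $y_i$ previously had the row of $s_i$.
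2. The three trees are live with equal rows, and no member of $S$ has this row. Add $y$ to $S$ and $C_0$ to $E$. Rows again remain distinct and nonempty.
3. The three trees are live with the row of some $s\in S$. If $y^0\to s$ is missing from $R$, add it. Otherwise $y$ is confirmed.

*Complexity.* Distinct members of $S$ reach distinct states of $A^+$, so $|S|\le2n$. Distinct rules of $R$ then use distinct rules of $A^+$, so $|R|\le4n$. Every counterexample enlarges $S$ or $R$, which gives $O(n^2)$ rounds.

Members of $S$ are subtrees of annotated counterexamples and have size at most $\ell$. Each of the at most $2n$ additions to $E$ increases the largest context size by at most $\ell+1$. All queries therefore have size $O(n\ell)$, and the running time is polynomial.

The last assertion follows by simulating equivalence queries with random examples [1]. ∎

## 7 Application to Web Information Extraction

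*Rejecting pages.* By Theorem 3, a system that shows synthetic pages to its user can learn deterministic NSTTs efficiently if the user reliably rejects non-conforming splices. Under the assumptions of Corollary 1, correct annotation of all other pages gives no such guarantee.

*Known schemas.* The lower bound needs the domain to be unknown. Suppose that the learner has a deterministic automaton for a schema that contains all example pages and is contained in $\mathsf{dom}(A)$. It can then reject pages outside the schema itself. This turns a tolerant teacher into a perfect teacher for the product automaton, to which Theorem 3 applies.

*Scope.* The hard distribution is concentrated on a small part of the domain. The hard teacher skips damaged blocks, but it is a specially constructed NSTT and not the wild-card rule of [9]. The results rule out a general guarantee. They do not say that particular Web sites are hard.

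## 8 Conclusion

Under standard cryptographic assumptions, a teacher who is correct on the entire domain of a small deterministic automaton does not make it efficiently learnable. For classifiers on words and on trees, and given one-way functions secure against circuits, such a teacher can be removed with polynomial overhead. Correct answers on single splices suffice to learn all deterministic NSTTs.

Two questions remain open here. One is the complexity of learning with a tolerant teacher when examples are uniformly distributed over the domain trees of a given size. The other is whether Theorem 2 extends from classifiers to all deterministic NSTTs.
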